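# Domain Adaptation with Exponentially Many Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Mansour, Mohri and Rostamizadeh proved that hypotheses with error $\epsilon$ on $k$ source domains can be combined into one hypothesis with error about $\epsilon$ on every mixture of those domains, whatever the value of $k$. This paper determines the computational cost of that guarantee when all the sources are described by one small conditional model. The problem is complete for PSPACE. We construct sources with constant hypotheses and exponentially small error, for which exact Bayesian inference under the uniform prior takes polynomial time, but for which *every* predictor that is noticeably better than a coin toss on all sources is PSPACE-hard. Conversely, a loss of $2\epsilon+\delta$ can always be reached in polynomial space without labels. Small combined models therefore always exist if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. The hardness persists when each source is a single point observed through Gaussian noise, random bit flips or random erasures.

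## 1 Introduction

A hypothesis is usually accurate only on inputs resembling those it was built for. Given several such hypotheses, one would like to replace them by a single one that can be used without knowing where an input came from.

Mansour, Mohri and Rostamizadeh [15] showed that this is always possible. If each $h_i$ has loss at most $\epsilon$ on its distribution $D_i$, then some *distribution weighted* combination of the $h_i$ has loss arbitrarily close to $\epsilon$ on every mixture of the $D_i$. If one rule must serve all target functions consistent with the sources, their bound is $3\epsilon$.

This guarantee does not depend on the number $k$ of sources, but the rule has $k$ terms. The difference matters when domains are defined by combinations of attributes, such as speaker, channel and topic, or by a prompt. One conditional model then describes exponentially many domains, and one conditional predictor is accurate on each of them when told which it is. We ask whether a model of comparable size can do as well without being told.

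The question contains a classical statistical one. When the hypotheses are constant, the sources form two composite hypotheses. The distribution weighted rule is then a posterior mean, and a predictor that is good on every source is a test with small worst-case error. Computing a posterior can of course be hard. The issue is whether anything further is needed to pass from an average guarantee to a guarantee for every source.

Later work on multiple source adaptation treats targets that are not mixtures [16], stochastic labels and numerical search for the weights [9], domain classifiers in place of densities [3], and online algorithms for routing [4]. All these methods enumerate the sources. The reduction of robust inference to Bayesian inference in [17] likewise takes time polynomial in the number of the adversary's rules. Hardness results based on cryptography [7] or on planted problems [1] come from hard inference under a samplable prior, and they disappear given an NP oracle. We know of no earlier determination of the complexity of the combined hypothesis itself.

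Our main result is that this complexity is exactly PSPACE. The hard sources are product distributions with constant hypotheses. Their densities, the maximum likelihood source and the posterior under the uniform prior are all computable in polynomial time, so an efficient rule is accurate on all but an exponentially small fraction of them. Yet any predictor with a noticeable advantage on *all* of them decides a PSPACE-complete language through the sign of a short sum of its values. This holds however the predictor was obtained, even with full knowledge of the target function.

We also locate the change in complexity. For $\epsilon\le k^{-c}$, with $c>0$ constant, the sources can be combined within the polynomial hierarchy. For $\epsilon=2^{-(\log k)^{1-c}}$ the problem is already PSPACE-hard. Finally, we transfer the hardness to standard noise models. In particular, minimax testing between two efficiently recognizable sets of Gaussian means is PSPACE-hard.

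The lower bounds are the main contribution; the upper bounds adapt familiar reweighting schemes [2, 6, 18]. The proofs draw on:

- interactive proofs and games against chance [19, 21];
- drift functions [5] and tests for products of convex families [14];
- the minimax and sampling argument behind hard-core sets [10];
- wiretap coding [8, 23].

The closest completeness results concern quantum computation and multi-prover games. Deciding whether two quantum channels have close images is PSPACE-complete [12, 20], and interaction can be replaced by consistency of marginals in no-signaling games [11]. Corollary 1 gives a classical counterpart of the former.

Section 2 defines the model. Section 3 treats a known target mixture, and Section 4 gives the upper bounds for an unknown one. Section 5 proves the main result, and Section 6 extends it to noise models.

## 2 Problem Set-Up

Labels are $\pm1$, and a *predictor* is a function $h\colon\mathcal X\to[-1,1]$. We use the absolute loss
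$$\mathcal L(D,h,f)=\tfrac12\,\mathrm E_{x\sim D}|h(x)-f(x)|.$$
For binary $f$, this is the error probability of a randomized classifier with mean $h(x)$.

An adaptation problem consists of distributions $D_i$ and hypotheses $h_i\colon\mathcal X\to\{\pm1\}$, for $i$ in a set $I$ of size $k$. As in [15], we assume that the set of *consistent target functions*
$$\mathcal F=\{f\colon\mathcal X\to\{\pm1\}\ :\ \mathcal L(D_i,h_i,f)\le\epsilon\text{ for all }i\}$$
is nonempty. The largest loss of a predictor over all mixtures is its largest loss over the sources. We write $d_i(h)=\mathcal L(D_i,h,h_i)$ for its *disagreement* with source $i$. By the triangle inequality,
$$|\mathcal L(D_i,h,f)-d_i(h)|\le\epsilon\qquad\text{for all }f\in\mathcal F.\tag{1}$$

For nonnegative weights $z$, the distribution weighted rule is
$$h_z(x)=\frac{\sum_i z_iD_i(x)h_i(x)}{\sum_i z_iD_i(x)},$$
with value $0$ if the denominator vanishes. We write $h_u$ when the weights are uniform.

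A problem is *succinct of size $s$* if indices and inputs are bit strings and three circuits, of total size $s$ including their inputs, describe it. They decide membership in $I$, compute $h_i(x)$ from $(i,x)$, and compute a sampler $G(i,\omega)$ whose output has law $D_i$ for a uniform seed $\omega$. Thus $k\le2^s$.

Fix a PSPACE-complete language, with indicator function $\Lambda$. A sequence of predictors, one for each $n$, is *PSPACE-hard* if $\Lambda$ on $\{0,1\}^n$ has polynomial-size circuits with gates evaluating the $n$th predictor to inverse polynomial accuracy. Such gates can be implemented from a randomized classifier by repeated evaluation. Logarithms written $\log$ are to base two.

## 3 Known Target Mixture

If the target is $\sum_i\lambda_iD_i$, then $h_\lambda$ has loss at most $\epsilon$ on it [15, Theorem 2]. Suppose that a circuit samples $i$ from $\lambda$. Then $h_\lambda(x)$ is the mean of $h_i(x)$ over those pairs of seeds, for this circuit and for $G$, that produce $x$.

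Similarly, suppose that a circuit computes integer weights $z_i$. Then $h_z(x)$ is the mean of $h_i(x)$ over the triples $(i,j,\omega)$ with $1\le j\le z_i$ and $G(i,\omega)=x$.

With an NP oracle, one can sample almost uniformly from the satisfying assignments of a circuit in randomized polynomial time [13]. This gives the following standard consequence.

**Theorem 1.** *If the weights $z$ are sampled or computed by a given circuit, then $h_z$ can be evaluated to inverse polynomial accuracy in randomized polynomial time with an NP oracle.*

## 4 Algorithms for an Unknown Mixture

Given weights $z$, let $S_y(x)=\sum_{i:h_i(x)=y}z_iD_i(x)$. Every binary predictor $g$ satisfies $\sum_i z_id_i(g)=\sum_xS_{-g(x)}(x)$. This sum is minimized by the *vote* $g_z$, which predicts a label with the larger $S_y(x)$. Comparison with any $f\in\mathcal F$ gives
$$\sum_i z_i\,d_i(g_z)\le\epsilon\sum_i z_i.\tag{2}$$

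**Theorem 2.** *Given a succinct problem of size $s$ and $\delta\in(0,1]$, one can evaluate in space $\mathrm{poly}(s,1/\delta)$ a predictor whose loss is at most $2\epsilon+\delta$ for every mixture and every $f\in\mathcal F$.*

*Proof.* Let $\eta\in(\delta/6,\delta/3]$ be a power of two and let $R=\lceil s/\eta^2\rceil$. Start from $z_i^1=1$. For $t=1,\dots,R$, set
$$g_t=g_{z^t},\qquad z_i^{t+1}=z_i^t\,(1+\eta\, d_i(g_t)).$$
By (2), the final total weight is at most $ke^{R\eta\epsilon}$. Since $1+\eta a\ge(1+\eta)^a$ for $a\in[0,1]$, each $i$ satisfies
$$\ln(1+\eta)\sum_t d_i(g_t)\le\ln k+R\eta\epsilon.$$
Let $h=\frac1R\sum_tg_t$. Using $\ln(1+\eta)\ge\eta/(1+\eta)$, we get $d_i(h)\le(1+\eta)(\epsilon+\eta)\le\epsilon+\delta$. The loss bound follows from (1).

To evaluate $g_t(x)$, enumerate all pairs $(i,\omega)$ and compute $z_i^t$ recursively. To compute $z_i^{t+1}$, enumerate $\omega$ and evaluate $g_t$ recursively. All numbers are dyadic rationals of polynomial length, and the recursion has depth $O(R)$. $\square$

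The uniform rule has loss at most $k\epsilon$ [15, Theorem 3]. A constant number of votes replaces $k$ by any fixed root of it.

**Theorem 3.** *Fix an integer $r\ge1$. Given a succinct problem, $k$ and $\epsilon$, one can evaluate in polynomial time, with an oracle from level $O(r)$ of the polynomial hierarchy, a predictor whose loss is at most $300\,k^{1/r}\epsilon$ for every mixture and every $f\in\mathcal F$.*

*Proof.* We use Stockmeyer's theorem [22], which holds relative to any oracle. If a circuit has $N$ satisfying assignments, a number in $[N,2N]$ can be computed in deterministic polynomial time with a $\Sigma_2^p$ oracle. For integer weights, both $S_y(x)$ and $d_i(g)$ are such counts, up to a known scale factor.

Let $\theta=\lceil16k^{1/r}\rceil$, start from unit weights, and perform $4r$ rounds. In round $t$, let $g_t$ be the vote based on the approximate counts. It satisfies (2) with $2\epsilon$ in place of $\epsilon$. *Mark* source $i$ if the estimate of $d_i(g_t)$ exceeds $4\theta\epsilon$, and multiply the weight of each marked source by $\theta$.

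A marked source has $d_i(g_t)>2\theta\epsilon$. The marked sources thus hold at most a fraction $1/\theta$ of the weight, and the total weight at most doubles in each round. It ends at no more than $16^rk\le\theta^r$, so no source is marked more than $r$ times.

Let $g$ be the majority of the $4r$ votes. If $g(x)\ne h_i(x)$, then $g_t(x)\neq h_i(x)$ in at least $r$ rounds in which $i$ was unmarked. Each such round has $d_i(g_t)\le4\theta\epsilon$. Markov's inequality gives $d_i(g)\le16\theta\epsilon$, and (1) gives the stated loss. Each round adds a constant number of levels to the oracle. $\square$

## 5 Complexity of a Good Hypothesis

The lower bound has two parts. We first build a controlled random walk with the following property: some bounded function decreases in expectation along every move, and every such function determines $\Lambda$. We then build sources from the moves, so that any good combined predictor yields such a function.

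### 5.1 A game against chance

We use the following form of $\mathrm{IP}=\mathrm{PSPACE}$. It is the public-coin protocol for the claim $\Lambda(w)=b$, padded so that each message is one bit.

**Theorem 4** (Shamir [21]). *There are a polynomial $d$ and a polynomial-time predicate $V(w,b,\tau)$ with the following property. In each of $d=d(|w|)$ rounds, a prover chooses a bit and then a fair coin is tossed in public. Let $\tau$ list the resulting $d$ pairs. If $b=\Lambda(w)$, some prover makes $V$ accept with probability one. Otherwise, every prover makes it accept with probability at most $1/2$.*

Fix $n$. A *state* is a tuple $(w,b,\tau,\text{phase})$, where $w\in\{0,1\}^n$, $b\in\{0,1\}$, and $\tau$ lists at most $d$ pairs of bits. The phase is *down* or *up*, and may also be *stop* when $|\tau|=d$.

A *move* $e=(v,a)$ consists of a state $v$ that is not stopped and a bit $a$. Let $\mathcal E$ be the set of moves, so that $\log|\mathcal E|=O(n+d)$. The move leads to a state $v_c$, where $c$ is a fair coin:

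| State $v$ | Next state $v_c$ |
|---|---|
| $(w,b,\tau,\text{down})$, fewer than $d$ pairs | the same, with $(a,c)$ appended to $\tau$ |
| $(w,b,\tau,\text{down})$, $d$ pairs | the same in phase up if $V$ accepts, and in phase stop otherwise |
| $(w,b,\tau,\text{up})$, $\tau$ nonempty | the same, with the last pair removed |
| $(w,b,\emptyset,\text{up})$ | $(w,1-b,\emptyset,\text{down})$ |

Call $o_{w,b}=(w,b,\emptyset,\text{down})$ a *true root* if $b=\Lambda(w)$, and a *false root* otherwise. The walk tries to prove the two opposite claims about $w$ in turn, and stops at its first failure. A passage from one root to the other takes $\ell=2d+2$ steps. Put $B=6\ell$.

**Lemma 1.** *There is a function $\Phi$ from states to $[0,B]$ such that every move satisfies*
$$\Phi(v)-\tfrac12\big(\Phi(v_0)+\Phi(v_1)\big)\ge1.$$

*Proof.* Let $\Phi(v)$ be the supremum, over all strategies for choosing the bits $a$, of the expected number of steps from $v$ until the walk stops. Within $2\ell$ steps, the walk either stops or reaches the false root. From that root, it stops within the next $2\ell$ steps with probability at least $1/2$, and otherwise returns to the same root. Hence $\Phi\le2\ell+4\ell=B$. The inequality holds because a strategy may begin with the given move and then continue arbitrarily close to optimally. $\square$

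A *word* is a pair $(v,\sigma)$ of a state and a sign. Let $\mathcal W$ be the set of words. For a move $e=(v,a)$ and a label $y$, let $P_{e,y}$ be the law of a uniformly chosen entry of the list
$$(v,y),\quad(v,y),\quad(v_0,-y),\quad(v_1,-y).\tag{3}$$
A word shows either the state before the move or a state after it, but never both. For a distribution $\mu$ on moves, write $P_{\mu,y}=\mathrm E_{e\sim\mu}P_{e,y}$.

A *restriction* of a function on $\mathcal W^T$ is the function of one word obtained by fixing the other $T-1$ words.

**Lemma 2.** *Let $\gamma\in(0,1]$ and let $\mathcal G$ be a set of functions from $\mathcal W^T$ to $[-1,1]$. Suppose that for each distribution $\mu$ on moves, some $g\in\mathcal G$ satisfies*
$$\mathrm E_{P_{\mu,+}^T}[g]-\mathrm E_{P_{\mu,-}^T}[g]\ge\gamma.$$
*Then there are $K=O(T^2\gamma^{-2}\log|\mathcal E|)$ restrictions $q_1,\dots,q_K$ of members of $\mathcal G$ such that the function*
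$$\Psi(v)=\frac1K\sum_{j=1}^K\big(q_j(v,+1)-q_j(v,-1)\big)$$
*satisfies $\Psi(o_{w,\Lambda(w)})-\Psi(o_{w,1-\Lambda(w)})\ge\gamma/T$ for every $w\in\{0,1\}^n$.*

*Proof.* Let $\beta=\gamma/T$. For a restriction $q$, define a vector $\Delta_q\in[-2,2]^{\mathcal E}$ by
$$\Delta_q(e)=\mathrm E_{P_{e,+}}[q]-\mathrm E_{P_{e,-}}[q].$$

Fix $\mu$ and a corresponding $g$. Change the laws of the $T$ words from $P_{\mu,-}$ to $P_{\mu,+}$, one at a time. One of these changes raises the expectation of $g$ by at least $\beta$. The other words are independent of the changed word, so they can be fixed without reducing this increase. Thus, for every $\mu$, some restriction has $\langle\mu,\Delta_q\rangle\ge\beta$.

It follows that some convex combination of the vectors $\Delta_q$ has all its coordinates above $\beta/2$. Otherwise, a hyperplane would separate their convex hull from $(\beta/2,\infty)^{\mathcal E}$. Its normal would be nonnegative and, once normalized, would give a distribution $\mu$ with $\langle\mu,\Delta_q\rangle\le\beta/2$ for all $q$.

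Draw $K=\lceil128\beta^{-2}\ln(2|\mathcal E|)\rceil$ restrictions independently according to this convex combination. By Hoeffding's inequality, a given coordinate of their average vector is below $\beta/4$ with probability at most $\exp(-K\beta^2/128)\le1/(2|\mathcal E|)$. Fix a draw for which no coordinate is below $\beta/4$. By (3), every move $e$ then satisfies
$$\Psi(v)-\tfrac12\big(\Psi(v_0)+\Psi(v_1)\big)=\frac2K\sum_j\Delta_{q_j}(e)\ge\frac\beta2.$$

Now start the walk at the true root of $w$ and follow the prover that always succeeds. After $\ell$ steps the walk is at the false root with probability one. Each step lowers the expectation of $\Psi$ by at least $\beta/2$. The two values therefore differ by at least $\ell\beta/2\ge\beta$. $\square$

### 5.2 Product sources

Define the problem $\Pi_{n,T}$ on $\mathcal X=\mathcal W^T$. It has one source for each tuple $i=(y,e_1,\dots,e_T)$ of a label and $T$ moves, with
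$$D_i=P_{e_1,y}\times\cdots\times P_{e_T,y},\qquad h_i\equiv y.$$
It is succinct of size $\mathrm{poly}(n,T)$, and $\log k=1+T\log|\mathcal E|$.

**Theorem 5.** *The problem $\Pi_{n,T}$ has the following properties.*

1. *It has a consistent target function for $\epsilon=\exp(-T/(8B^2))$.*
2. *In time $\mathrm{poly}(n,T)$ one can compute $D_i(x)$, $h_u(x)$, a maximum likelihood source, and an explicit representation of the posterior over sources under the uniform prior.*
3. *Let $\gamma\ge2\epsilon$, and let $h$ have loss at most $1/2-\gamma$ on every source with respect to some $f\in\mathcal F$. Then $\Lambda(w)$, for $w\in\{0,1\}^n$, is given by the sign of a sum of $\mathrm{poly}(n,T,1/\gamma)$ terms $\pm h(x)$. Each $x$ is obtained by writing $w$ into a fixed string, and additive accuracy $\gamma/(5T)$ in each term suffices.*

*Proof.* For the first claim, let
$$f\big((v^1,\sigma^1),\dots,(v^T,\sigma^T)\big)=\mathrm{sign}\sum_{t=1}^T\sigma^t\,\Phi(v^t),$$
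with ties broken arbitrarily. Under a source with label $y$, the variables $y\sigma^t\Phi(v^t)$ are independent and lie in $[-B,B]$. By (3) and Lemma 1, each has mean at least $1/2$. Hoeffding's inequality bounds the probability that their sum is nonpositive by $\exp(-T/(8B^2))$.

For the second claim, fix a word $\alpha$ and a label $y$. The transition table shows that at most eight moves have $P_{e,y}(\alpha)>0$, and that they can be listed in polynomial time. The total likelihood of the sources with label $y$ factors as
$$S_y(x)=\prod_{t=1}^T\sum_eP_{e,y}(x_t).$$
This gives $h_u=(S_+-S_-)/(S_++S_-)$. Conditional on $y$, the posterior is a product of $T$ explicit distributions. For each $y$, the likelihood can be maximized one coordinate at a time.

For the third claim, (1) gives $d_i(h)\le1/2-\gamma/2$. Since $d_i(h)=(1-\mathrm E_{D_i}[yh])/2$, we have $\mathrm E_{D_i}[yh]\ge\gamma$ for every source with label $y$. The distribution $P_{\mu,y}^T$ is a mixture of such sources, obtained by drawing the moves independently from $\mu$. Lemma 2 therefore applies with $\mathcal G=\{h\}$.

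The sign of $\Psi(o_{w,1})-\Psi(o_{w,0})$ now gives $\Lambda(w)$. This difference is $1/K$ times a sum of $4K$ terms of the stated form, and its absolute value is at least $\gamma/T$. $\square$

The rule $h_u$ has average loss at most $\epsilon$ over the sources, by the known-mixture guarantee. It thus has loss at most $\sqrt\epsilon$ on all but a fraction $\sqrt\epsilon$ of them, and here it runs in polynomial time. All the difficulty lies in serving the remaining sources.

**Theorem 6.** *The following statements are equivalent.*

1. *$\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*
2. *For every succinct problem of size $s$ and every $\delta\in(0,1]$, some circuit of size $\mathrm{poly}(s,1/\delta)$ has loss at most $2\epsilon+\delta$ for all mixtures and all consistent target functions.*
3. *The problems $\Pi_{n,8B^2n}$, for which $\epsilon=e^{-n}$, have polynomial-size predictors with loss at most $1/2-1/\mathrm{poly}(n)$ on every source, with respect to some consistent target function.*

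*Proof.* The first statement implies the second by Theorem 2, applied to each output bit. The second implies the third by taking $\delta=1/4$ and $n$ large. The third implies the first by Theorem 5. $\square$

Theorems 3 and 5 nearly meet. If $\epsilon\le k^{-c}$, then Theorem 3 with $r=\lceil2/c\rceil$ gives loss $O(\sqrt\epsilon)$ within the polynomial hierarchy. In $\Pi_{n,T}$, the ratio $\log k/\log(1/\epsilon)$ is bounded by a polynomial in $n$ that does not depend on $T$. For any fixed $c\in(0,1)$, a sufficiently large polynomial $T$ therefore gives $\epsilon\le2^{-(\log k)^{1-c}}$, while every good predictor remains PSPACE-hard.

The result also constrains the weights of the distribution weighted rule. If polynomial-size circuits could sample or compute weights $z$ that make $h_z$ good on all these sources, Theorems 1 and 5 would give $\mathrm{PSPACE}\subseteq\mathrm{P^{NP}/poly}$.

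The same construction settles the complexity of checking that the sources are compatible. This reduction is uniform.

**Corollary 1.** *Given circuits describing sources and their hypotheses, it is PSPACE-complete to distinguish the following cases: (a) a consistent target function exists for $\epsilon=1/10$; (b) every predictor has disagreement at least $1/2$ with some source.*

*Proof.* For membership, run the procedure of Theorem 2 with $\delta=1/10$ and compute all the disagreements. They are at most $1/5$ in case (a).

For hardness, fix $w$, keep only the states with this $w$ and $b=1$, and send $(w,1,\emptyset,\text{up})$ back to $o_{w,1}$. Form the product sources with $T=24B^2$. If $\Lambda(w)=0$, every passage fails with probability at least $1/2$. The proofs of Lemma 1 and of the first claim of Theorem 5 then give case (a).

If $\Lambda(w)=1$, the successful prover returns to the root after $\ell$ steps. Let $\mu$ be the law of its move at a uniformly chosen one of these steps. The states before and after that move have the same law, so $P_{\mu,+}=P_{\mu,-}$. A mixture of positive sources thus equals a mixture of negative sources, which gives case (b). Finally, PSPACE is closed under complement. $\square$

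## 6 Sources Defined by Noise

We now let each source be a single point $u\in\{\pm1\}^N$ observed through a fixed kind of noise. The observation is the coordinatewise product $u\odot\nu$, where the $\nu_j$ are independent with one of the following laws.

- *Erasures:* $\nu_j\in\{0,1\}$, with a fixed probability in $(0,1)$ of being $0$.
- *Bit flips:* $\nu_j\in\{\pm1\}$, with a fixed probability in $(0,1/2)$ of being $-1$.
- *Gaussian noise:* $\nu_j\sim\mathcal N(1,\varsigma^2)$ for a fixed $\varsigma>0$, so that the observation has law $\mathcal N(u,\varsigma^2\mathrm{Id})$.

In the Gaussian case, the circuits in the definition of hardness may pass fixed real constants, multiplied by computed signs, to the predictor.

We first encode a word so that the noise almost always reveals either all of it or none of it.

**Lemma 3.** *Fix one of the three noise laws. Let $n_0\ge1$, $\eta_0\in(0,1/4)$ and $\xi\in(0,\eta_0/2]$. There are integers $\kappa\le m=\mathrm{poly}(n_0,1/\xi)$, an injective linear map $A\colon\mathbb F_2^{n_0+\kappa}\to\mathbb F_2^m$, and an event $C$ for $\nu\in\mathbb R^m$ with probability $\eta\in[\eta_0,2\eta_0]$, such that the code $u(\alpha,\rho)=(-1)^{A(\alpha,\rho)}$, for $\alpha\in\mathbb F_2^{n_0}$ and $\rho\in\mathbb F_2^\kappa$, has two properties.*

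1. *There is a decoder with the following behavior, for all $\alpha$ and $\rho$, outside an event of probability at most $\xi$. On input $u(\alpha,\rho)\odot\nu$, it returns $\alpha$ if $\nu\in C$ and a blank otherwise.*
2. *There is a distribution $R$, independent of $\alpha$, such that for uniform $\rho$ the law of $u(\alpha,\rho)\odot\nu$ is within total variation $2\xi$ of the following law. With probability $\eta$, output $u(\alpha,\rho)\odot\nu$ with $\nu$ conditioned on $C$. Otherwise, output a draw from $R$.*

*Proof.* Let $p$ be the density or mass function of $\nu_j$, and let $\bar p(t)=(p(t)+p(-t))/2$. Define
$$Q(x)=\prod_{j=1}^m\bar p(x_j),\qquad J(x)=\sum_{j=1}^m\log\frac{p(x_j)}{\bar p(x_j)}.$$
The observation $u\odot\nu$ has density $Q(x)2^{J(u\odot x)}$, and it has law $Q$ when $u$ is uniform. In particular, $\mathrm E_u2^{J(u\odot x)}=1$ whenever $Q(x)>0$.

Let $\Gamma=n_0+2\lceil\log(3/\xi)\rceil$. For each of the three laws, $J(\nu)$ is a sum of independent, identically distributed terms. These terms are at most $1$ and have positive mean, positive variance and a finite third absolute moment. By the Berry–Esseen theorem, some $m=O(\Gamma^2/\xi^2)$ ensures that $J(\nu)$ has mass at most $\xi$ in every interval of length $2\Gamma$, and that $\Pr[J(\nu)>\Gamma]\ge1/2$.

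Let $\kappa$ be the largest integer such that $C=\{J(\nu)>\kappa+\Gamma\}$ has probability at least $\eta_0$. Then $0\le\kappa\le m$ and $\eta_0\le\eta\le\eta_0+\xi$. Choose $A$ uniformly at random. We bound two quantities.

The first is the probability $\pi_1(A)$ that $J((-1)^{At}\odot\nu)>\kappa+\Gamma$ for some nonzero $t$. For fixed $t\ne0$ and random $A$, the argument of $J$ has law $Q$. Markov's inequality for $2^J$ and a union bound give $\mathrm E_A\pi_1\le2^{n_0-\Gamma}\le\xi/3$.

For the second, let $F=2^J\mathbf 1[J\le\kappa-\Gamma]$ and $\varphi(x)=\mathrm E_uF(u\odot x)$. For $b\in\mathbb F_2^m$, set
$$\pi_2(A)=\mathrm E_{x\sim Q}\Big|\,2^{-\kappa}\sum_\rho F\big((-1)^{A(0,\rho)+b}\odot x\big)-\varphi(x)\Big|.$$
This does not depend on $b$, because $Q$ and $\varphi$ are invariant under sign changes. We may therefore take $b$ uniform, which makes the vectors $A(0,\rho)+b$ uniform and pairwise independent. For each $x$, the average over $\rho$ then has mean $\varphi(x)$ and variance at most $2^{-\kappa}\mathrm E_uF(u\odot x)^2\le2^{-\Gamma}$. Hence $\mathrm E_A\pi_2\le2^{-\Gamma/2}\le\xi/3$.

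By Markov's inequality, we can fix $A$ with $\pi_1,\pi_2\le\xi$. It is injective, since a nonzero vector in its kernel would give $\pi_1\ge\eta>\xi$.

On input $x$, the decoder lists the pairs $(\alpha',\rho')$ with $J(u(\alpha',\rho')\odot x)>\kappa+\Gamma$. It returns $\alpha'$ if exactly one pair is listed, and a blank otherwise. Outside the event defining $\pi_1$, only the transmitted pair can be listed, and it is listed exactly when $\nu\in C$. This proves the first property.

For the second property, take $b=A(\alpha,0)$. The part of the output law coming from $J(\nu)\le\kappa-\Gamma$ is within $L_1$ distance $\xi$ of $Q\varphi$. The event $\kappa-\Gamma<J(\nu)\le\kappa+\Gamma$ has some probability $\pi_3\le\xi$. Define the distribution $R$ by $(1-\eta)R=Q\varphi+\pi_3Q$. The two laws in the statement are then within $L_1$ distance $3\xi$, and so within total variation $2\xi$. $\square$

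**Theorem 7.** *Fix one of the three noise laws and a constant $c>0$. For all large $n$, there are disjoint sets $U_+,U_-\subseteq\{\pm1\}^N$, with $N=\mathrm{poly}(n)$ and recognized by polynomial-size circuits, such that the following holds. Take one source for each $u\in U_y$, with observation $u\odot\nu$ and constant hypothesis $y$.*

1. *A consistent target function exists for $\epsilon=e^{-n}$.*
2. *Every sequence of predictors with loss at most $1/2-n^{-c}$ on all sources, with respect to some consistent target function, is PSPACE-hard.*

*Proof.* Write the words of Section 5 as strings of $n_0=\mathrm{poly}(n)$ bits. Set
$$\gamma=n^{-c},\qquad\eta_0=\frac{\gamma}{10^4B^2n},\qquad T=\Big\lceil\frac{32B^2n}{\eta_0}\Big\rceil,\qquad\xi=\frac{\gamma}{64T},$$
and take the code of Lemma 3.

A member of $U_y$ consists of $T$ *groups* of four *blocks*. Each group encodes the four words in (3), for some move and the label $y$, in any order. Each block may use any value of $\rho$. Since $A$ is injective, a circuit containing $A$ can recover the words and check membership.

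To define the target function, decode every block. Give it the value $\sigma\Phi(v)$ if the result is a word $(v,\sigma)$, and the value $0$ otherwise. Let $f$ be the sign of the sum of the values.

Fix $u\in U_y$, and let $Z_1,\dots,Z_{4T}$ be these values multiplied by $y$. They are independent, with $|Z_j|\le B$ and $\mathrm EZ_j^2\le B^2(\eta+\xi)\le2\eta B^2$. By Lemmas 1 and 3, the four means in each group add up to at least $2\eta-8B\xi\ge\eta$. Using $e^{-a}\le1-a+a^2$ for $|a|\le1$, and taking $\lambda=1/(16B^2)$, we obtain
$$\Pr\Big[\sum_jZ_j\le0\Big]\le\exp\big(-\lambda T\eta+8\lambda^2T\eta B^2\big)=\exp\Big(-\frac{T\eta}{32B^2}\Big)\le e^{-n}.$$
This proves the first claim, and also shows that $U_+$ and $U_-$ are disjoint.

Let $h$ be a predictor as in the second claim, and let $\mu$ be a distribution on moves. For each label $y$, form a mixture of sources by drawing the $T$ moves independently from $\mu$, and drawing all orders and all values of $\rho$ uniformly. As in Theorem 5, the expectation of $h$ under the positive mixture exceeds that under the negative mixture by at least $2\gamma$.

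Modify both mixtures in two steps. First, replace each noisy block by the law in the second part of Lemma 3, so that it is revealed independently with probability $\eta$. Then, whenever two or more blocks of a group are revealed, replace that group by four independent draws from $R$. Each mixture changes in total variation by at most
$$T(8\xi+6\eta^2)\le\gamma/4.$$
The gap between the expectations of $h$ is therefore still at least $\gamma$.

A modified group shows at most one word. Because the order is uniform, that word has law $P_{\mu,y}$ and is independent of its position. The modified observation can thus be written as $X(\alpha_1,\dots,\alpha_T,\zeta)$, where the $\alpha_t$ are independent with law $P_{\mu,y}$. The auxiliary randomness $\zeta$ is independent of the words, and its law does not depend on $y$ or $\mu$.

Some fixed value of $\zeta$ preserves the gap $\gamma$. Lemma 2 therefore applies to the family of functions $h(X(\cdot,\zeta))$. Each restriction evaluates $h$ at a point that is fixed except for at most one block, which equals $u(\alpha,\rho)\odot\nu$ for fixed $\rho$ and $\nu$. These points are computable from $\alpha$ by polynomial-size circuits. Comparing $\Psi(o_{w,1})$ with $\Psi(o_{w,0})$ then decides $\Lambda(w)$. $\square$

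## 7 Conclusion

For succinctly described sources, a hypothesis that is good on every mixture can be evaluated in polynomial space, and in general every such hypothesis is PSPACE-hard. This remains true when inference under the uniform prior is easy, and also when the sources are points under ordinary noise. A known, samplable target mixture needs only an NP oracle.

The reductions to predictors are non-uniform. They exclude small combined models under the assumption $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$, and Theorem 6 shows that this assumption is necessary. Two questions remain open: the exact complexity for errors between $k^{-c}$ and $2^{-(\log k)^{1-c}}$, and which structural conditions on the sources make an unknown mixture as easy as a known one.
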